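\documentclass[10pt,a4paper,oneside,leqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Dom}{\mathcal{O}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ud}{\,\mathrm{d}}
\DeclareMathOperator{\E}{E}

\newtheorem{Teo}{Theorem}[section]
\newtheorem{Lem}[Teo]{Lemma}
\newtheorem{Prop}[Teo]{Proposition}
\newtheorem{Cor}[Teo]{Corollary}
\theoremstyle{remark}
\newtheorem{oss}[Teo]{Remark}
\numberwithin{equation}{section}

\title{An elementary proof of regularity for optimal investment\\ with stochastic endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule
\vspace{0.3cm}
{\small Belak, Chen, Mereu and Stelzer studied a power utility investor in a Black-Scholes market who receives a geometric Brownian endowment, imperfectly correlated with the stock, and whose risky fraction is confined to a compact interval. They showed that the value function is the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation between two explicit bounds, and a classical solution if the endowment coefficients are continuously differentiable. We give a short, self-contained proof of this result. A two-sided curvature bound yields the equation almost everywhere, and an integration by parts shows that the time derivative is continuous. Lipschitz coefficients suffice for regularity, and the viscosity characterization for continuous coefficients follows from it. Neither Ishii's lemma, nor Perron's method, nor any existence or regularity theorem for parabolic equations is used. For Lipschitz coefficients we also recover the optimal feedback strategy and its large wealth limit.\par}
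\vspace{0.3cm}
\hrule
\vspace{0.4cm}

A member of a defined contribution pension plan pays part of a random salary into an account and decides how much of the account to hold in stock. Without the contributions, and with power utility, this is the problem solved by Merton \cite{Merton}. With contributions that cannot be hedged no closed formula is available. The optimal strategy is then expressed through second derivatives of the value function, so one needs to know that these exist.

The main result of \cite{BCMS} settles this question for a finite horizon, a compact interval of admissible risky fractions, and every relative risk aversion in $(0,1)\cup(1,\infty)$. If the drift and the positive volatility of the endowment are continuous in time, the value function is the unique viscosity solution of the HJB equation between two explicit bounds. If they are continuously differentiable, it is a classical solution. The proof first establishes a comparison principle by doubling of variables and Ishii's lemma \cite{CIL}. It then obtains the viscosity property from the stochastic Perron method \cite{BS}, solves Dirichlet problems by Krylov's existence theorem for fully nonlinear equations \cite{Krylov87}, and identifies their solutions with the value function by a further uniqueness theorem. An elementary treatment by duality is given in \cite{DK}, but for perfect correlation and unconstrained strategies, where the market is complete.

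In this paper we prove the full result of \cite{BCMS} in the opposite order, starting with regularity. The value function $V$ is concave in wealth, and it becomes convex when a suitable multiple of the utility function is subtracted. Hence $V_{xx}$ is locally bounded, and a Taylor expansion in the dynamic programming principle gives the HJB equation almost everywhere. By homogeneity this equation has only one space variable. In one space variable the basic $L^2$ energy estimate already controls a H\"older norm. Applied to difference quotients in time, it shows that $V_t$ is continuous, and solving the equation for $V_{xx}$ finishes the proof. This works for Lipschitz coefficients (Theorem~\ref{thm:reg}). For continuous coefficients it provides smooth approximate solutions, which can serve directly as test functions, so comparison needs no doubling of variables (Theorem~\ref{thm:comp}). Both ranges of risk aversion are treated at once. The tools are basic stochastic calculus, the almost everywhere differentiability of Lipschitz functions on the line, and the Arzel\`a-Ascoli theorem. The dynamic programming principle is proved as well.

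The individual ideas have a history, and our contribution is to combine them. The reduction by homogeneity comes from \cite{DFSZ} and \cite{BCMS}. From \cite{BCMS} we also take the bounds on $V$, the use of negative powers in a barrier, and the plan of finding an optimal strategy by compactness before identifying it. Dynamic programming through piecewise constant controls, and the passage from one-sided bounds on second derivatives to the Bellman equation almost everywhere, go back to Krylov \cite[Chapters 3 and 4]{Krylov09}. Pairing convexity with semiconcavity is a familiar route to a Lipschitz gradient; see for instance \cite{dFSW}. That parabolic equations in one space variable enjoy special estimates is due largely to Kruzhkov \cite{Kruzhkov}. Treating the time derivative first and then working on time slices is the scheme of \cite[Section 3]{Andrews}, where the Krylov-Safonov theorem supplies the H\"older bound. We replace that theorem by the classical device of multiplying the equation by the second derivative, which is used for HJB equations in \cite{SS}. No result of these works is assumed below.

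Section~\ref{sec:model} fixes the model. Section~\ref{sec:problem} contains the curvature bound and dynamic programming, and Section~\ref{sec:hjb} completes the proof of the main result. Section~\ref{sec:opt} draws the consequences for the optimal strategy, and Section~\ref{sec:concl} concludes.

\section{The model}\label{sec:model}

The assumptions are those of \cite{BCMS}. Let $(W^1,W^2)$ be a two-dimensional Brownian motion on a filtered probability space $(\Omega,\F,\{\F_t\}_{t\in[0,T]},\P)$ satisfying the usual hypotheses. The filtration may be larger than the Brownian one. Fix $\rho\in(-1,1)$ and put $W^C:=\rho W^1+\sqrt{1-\rho^2}\,W^2$. The market has interest rate $r\in\R$, volatility $\sigma>0$ and market price of risk $\theta\in\R$. The endowment has continuous deterministic coefficients $\mu_C:[0,T]\to\R$ and $\sigma_C:[0,T]\to(0,\infty)$. The utility function is
\[
U(x):=x^\gamma/\gamma,\qquad \gamma<1,\quad\gamma\neq0.
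\]
Let $I=[\underline\pi,\overline\pi]$, with $\underline\pi<\overline\pi$, be a compact interval containing the Merton fraction $\pi_M:=\theta/((1-\gamma)\sigma)$. The set $\Pi$ of strategies consists of all progressively measurable $I$-valued processes.

Given $\pi\in\Pi$, wealth and endowment $X=(A,c)$ start at time $t$ from $\xi=(x,y)\in\Dom:=(0,\infty)^2$ and follow
\begin{align*}
\ud A_s&=\bigl[(r+\sigma\theta\pi_s)A_s+c_s\bigr]\ud s+\sigma\pi_sA_s\ud W^1_s,\\
\ud c_s&=\mu_C(s)c_s\ud s+\sigma_C(s)c_s\ud W^C_s.
\end{align*}
We write $X^{\pi,t,\xi}$ when the data matter. Variation of constants gives
\begin{equation}\label{eq:explicit}
A_s=Z_s\Bigl(x+\int_t^s\frac{c_u}{Z_u}\ud u\Bigr),\qquad
\log Z_s=\int_t^s\bigl(r+\sigma\theta\pi_u-\tfrac12\sigma^2\pi_u^2\bigr)\ud u+\int_t^s\sigma\pi_u\ud W^1_u.
\end{equation}
In particular $A\geq xZ>0$, and $X$ is linear in $(x,y)$.

\begin{oss}\label{rem:linear}
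Fix $t$ and $y$. In terms of the amount $S=\pi A$ held in stock, the wealth equation reads
\[
\ud A_s=(rA_s+\sigma\theta S_s+c_s)\ud s+\sigma S_s\ud W^1_s,\qquad A_t=x.
\]
Its solution is a continuous affine function of $(x,S)$, where $S$ ranges over the Hilbert space of square-integrable progressively measurable processes. Such an $S$ comes from a strategy exactly when $\underline\pi A\leq S\leq\overline\pi A$ almost everywhere. So the admissible pairs $(x,S)$ form a convex set, and for fixed $x$ the admissible $S$ form a closed convex set.
\end{oss}

\section{The optimization problem: curvature and dynamic programming}\label{sec:problem}

The expected utility of a strategy and the value function are
\[
J^\pi(t,x,y):=\E\bigl[U(A_T)\bigr],\qquad V:=\sup_{\pi\in\Pi}J^\pi\qquad\text{on }[0,T]\times\Dom.
\]

\subsection{A priori estimates}

For integers $m\geq1$ put $P_m(x,y):=x^m+y^m+x^{-m}+y^{-m}$. A function has \emph{polynomial growth} if its absolute value is at most a constant multiple of some $P_m$, uniformly in time.

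The processes $Z$ and $c/y$ are exponentials of It\^o processes with bounded coefficients. By Doob's inequality, their suprema and those of their reciprocals have bounded moments of all orders. Hence \eqref{eq:explicit} and the Burkholder-Davis-Gundy inequality give
\begin{equation}\label{eq:moments}
\E\Bigl[\sup_{t\leq s\leq T}P_m(X_s)\Bigr]\leq C_mP_m(\xi),\qquad
\E\bigl[|X_s-\xi|^m\bigr]\leq C_m|\xi|^m(s-t)^{m/2},
\end{equation}
with $C_m$ independent of $\pi,t,s,\xi$. Thus $V$ is finite and has polynomial growth. Linearity of $X$ in $(x,y)$ gives
\begin{equation}\label{eq:hom}
V(t,x,y)=y^\gamma V(t,x/y,1).
\end{equation}

\begin{Lem}[Curvature bound]\label{lem:curv}
The function $V(t,\cdot,y)$ has a locally Lipschitz derivative, and
\[
0\leq V_x\leq C_0U'(x),\qquad C_0U''(x)\leq V_{xx}\leq0\quad\text{for almost every }x,
\]
with $C_0$ independent of $t,y,\mu_C,\sigma_C$. The gradient of $V(t,\cdot)$ is locally bounded and locally Lipschitz on $\Dom$, uniformly in $t$.
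\end{Lem}

\begin{proof}
Let $C_0:=\sup_{\pi,t}\E[Z_T^\gamma]$. Since $A_T\geq xZ_T$, we may differentiate under the expectation to get
\begin{equation}\label{eq:J}
0<J^\pi_x=\E\bigl[A_T^{\gamma-1}Z_T\bigr]\leq C_0U'(x),\qquad
J^\pi_{xx}=-(1-\gamma)\E\bigl[A_T^{\gamma-2}Z_T^2\bigr]\geq C_0U''(x).
\end{equation}
So every $J^\pi-C_0U$ is convex and nonincreasing in $x$, and the same holds for their supremum $V-C_0U$. On the other hand $V$ is nondecreasing in $x$, and it is concave in $x$ by Remark~\ref{rem:linear} and the concavity of $U$. The stated bounds therefore hold for the distributional derivatives, which proves the first assertion. The second follows from \eqref{eq:hom}.
\end{proof}

The next bounds play no part in the proof of regularity. They place $V$ in the uniqueness class of \cite{BCMS}, and we derive them by the budget argument of \cite{CH}. Put
\[
K:=r+\frac{\theta^2}{2(1-\gamma)},\qquad
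\varphi(t):=\int_t^T\exp\Bigl(\int_t^s\bigl(\mu_C(u)-r-\rho\theta\sigma_C(u)\bigr)\ud u\Bigr)\ud s.
\]

\begin{Lem}[Merton bounds]\label{lem:bounds}
On $[0,T]\times\Dom$,
\begin{equation}\label{eq:bounds}
U(x)e^{\gamma K(T-t)}\leq V(t,x,y)\leq U\bigl(x+y\varphi(t)\bigr)e^{\gamma K(T-t)}.
\end{equation}
\end{Lem}

\begin{proof}
Let $Z^M$ be the process $Z$ for $\pi\equiv\pi_M$. Then $\E[(Z^M_T)^\gamma]=e^{\gamma K(T-t)}$, and $A\geq xZ$ gives the lower bound. Next let $\ud H_s=-H_s(r\ud s+\theta\ud W^1_s)$ with $H_t=1$. For every strategy, It\^o's formula and \eqref{eq:moments} show that $HA-\int_t^\cdot Hc\ud s$ is a martingale, so
\begin{equation}\label{eq:budget}
\E[H_TA_T]=x+y\varphi(t).
\end{equation}
The variable $\hat A:=(x+y\varphi(t))Z^M_T$ satisfies the same identity, and $U'(\hat A)$ is a constant multiple of $H_T$. Hence $\E[U(A_T)-U(\hat A)]\leq\E[U'(\hat A)(A_T-\hat A)]=0$.
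\end{proof}

\subsection{Dynamic programming}

Only deterministic times are needed.

\begin{Lem}[Dynamic programming]\label{lem:dpp}
For $0\leq t<s\leq T$ and $\xi\in\Dom$,
\[
V(t,\xi)=\sup_{\pi\in\Pi}\E\bigl[V(s,X_s^{\pi,t,\xi})\bigr].
\]
\end{Lem}

\begin{proof}
We may assume $s<T$. Cut each of $[t,s]$, $[s,T]$ and $I$ into $2^n$ equal parts. This gives a time grid $(t_j)$ and a finite set $I_n\subset I$ of endpoints. Let $\Pi_n$ consist of the $I_n$-valued strategies that are constant on each $[t_j,t_{j+1})$. Define continuous functions of polynomial growth by
\[
\Phi_n(T,x,y):=U(x),\qquad
\Phi_n(t_j,\xi):=\max_{\nu\in I_n}\E\bigl[\Phi_n\bigl(t_{j+1},X^{\nu,t_j,\xi}_{t_{j+1}}\bigr)\bigr].
\]
Brownian increments after $t_j$ are independent of $\F_{t_j}$. So $\Phi_n(t_j,X_{t_j})$ is a supermartingale in $j$ for every $\pi\in\Pi_n$, and a martingale if $\pi$ always selects the smallest maximizer. Therefore
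\[
\Phi_n(t_j,\cdot)=\max_{\pi\in\Pi_n}J^\pi(t_j,\cdot),\qquad
\Phi_n(t,\xi)=\max_{\pi\in\Pi_n}\E\bigl[\Phi_n(s,X_s^{\pi,t,\xi})\bigr].
\]

The sets $\Pi_n$ increase, and their union is dense in $\Pi$ for the norm of $L^2([t,T]\times\Omega)$: average over the preceding time cell and round to $I_n$. Convergence of strategies in this norm implies uniform convergence of $\log Z$, and so of $X$, in probability. By \eqref{eq:moments} and the continuity of $V(s,\cdot)$, both $J^\pi$ and $\E[V(s,X^\pi_s)]$ are thus continuous in $\pi$. The first identity now gives $\Phi_n\uparrow V$ at the times $t$ and $s$. Monotone convergence in the second gives the claim with $\bigcup_n\Pi_n$ in place of $\Pi$, and density finishes the proof.
\end{proof}

\section{The Hamilton-Jacobi-Bellman equation}\label{sec:hjb}

For $\pi\in I$ the generator of $X$ is
\[
\L^\pi\phi:=\bigl[(r+\sigma\theta\pi)x+y\bigr]\phi_x+\mu_Cy\phi_y
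+\tfrac12\sigma^2\pi^2x^2\phi_{xx}+\rho\sigma\sigma_C\pi xy\phi_{xy}+\tfrac12\sigma_C^2y^2\phi_{yy}.
\]
With $\G[\phi]:=\phi_t+\max_{\pi\in I}\L^\pi\phi$, the HJB equation is
\begin{equation}\label{eq:hjb}
-\G[V]=0\qquad\text{on }[0,T)\times\Dom.
\end{equation}
The terminal condition $V(T,x,y)=U(x)$ holds by definition.

Wherever $V_{xx}$ exists, \eqref{eq:hom} shows that the whole gradient of $V(t,\cdot)$ is differentiable, with
\begin{equation}\label{eq:euler}
\begin{gathered}
yV_y=\gamma V-xV_x,\qquad yV_{xy}=-(1-\gamma)V_x-xV_{xx},\\
y^2V_{yy}=-\gamma(1-\gamma)V+2(1-\gamma)xV_x+x^2V_{xx}.
\end{gathered}
\end{equation}
At such points, therefore,
\begin{equation}\label{eq:reduced}
\L^\pi V=ax^2V_{xx}+(bx+y)V_x+kV,
\end{equation}
where
\begin{align*}
a(t,\pi)&:=\tfrac12(\sigma\pi-\rho\sigma_C)^2+\tfrac12(1-\rho^2)\sigma_C^2,\\
b(t,\pi)&:=r+\sigma\theta\pi-\mu_C+(1-\gamma)\sigma_C(\sigma_C-\rho\sigma\pi),\\
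k(t)&:=\gamma\mu_C-\tfrac12\gamma(1-\gamma)\sigma_C^2.
\end{align*}
These coefficients are bounded. Since $|\rho|<1$ and $\sigma_C>0$, the coefficient $a$ is bounded away from zero.

\subsection{The equation almost everywhere}

\begin{Prop}[Almost everywhere solution]\label{prop:ae}
The function $V$ is locally Lipschitz on $[0,T]\times\Dom$. For each $y>0$ it satisfies \eqref{eq:hjb} at almost every $(t,x)$.
\end{Prop}

\begin{proof}
Let $0<h\leq t\leq T$, start $X$ from $\xi$ at time $t-h$, and put $\Delta:=X_t-\xi$. By Lemma~\ref{lem:dpp},
\begin{equation}\label{eq:step}
V(t-h,\xi)-V(t,\xi)=\sup_{\pi\in\Pi}\E\bigl[V(t,\xi+\Delta)-V(t,\xi)\bigr].
\end{equation}
All estimates below are uniform in $\pi$. For fixed $\delta>0$, \eqref{eq:moments} gives $\P(|\Delta|>\delta)=O(h^4)$. By the Cauchy-Schwarz inequality, this event contributes $O(h^2)$ to the expectation of any function of $X_t$ with polynomial growth, uniformly in $t$ and locally uniformly in $\xi$. So Taylor remainders need only be estimated for small $\Delta$.

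Step 1: First order. By Lemma~\ref{lem:curv}, the first-order Taylor remainder of $V(t,\cdot)$ is $O(|\Delta|^2)$. Moreover $|\E[\Delta]|+\E[|\Delta|^2]=O(h)$. Hence \eqref{eq:step} is $O(h)$, uniformly in $t$ and locally uniformly in $\xi$. Together with Lemma~\ref{lem:curv} this proves the Lipschitz property.

Step 2: Second order. For fixed $y$, both $V_t$ and $V_{xx}$ exist at almost every $(t,x)$, by Fubini's theorem and the differentiability of Lipschitz functions on the line. Fix such a point with $0<t<T$, and let $\Theta$ be the second-order Taylor polynomial of $V(t,\cdot)$ at $\xi=(x,y)$. The remainder is $o(|\Delta|^2)$, so its expectation is $o(h)$. By It\^o's formula, \eqref{eq:moments} and the continuity of the coefficients,
\[
\E\bigl[\Theta(X_t)-\Theta(\xi)\bigr]=\E\int_{t-h}^t\L^{\pi_s}\Theta(s,X_s)\ud s
=\E\int_{t-h}^t\L^{\pi_s}V(t,\xi)\ud s+o(h).
\]
The supremum of the last expectation is $h\max_{\pi\in I}\L^\pi V(t,\xi)$, attained by a constant strategy. Divide \eqref{eq:step} by $h$ and let $h\downarrow0$.
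\end{proof}

\subsection{Regularity of the value function}

The following estimate is all that we need about parabolic equations.

\begin{Lem}[Energy estimate]\label{lem:energy}
Let $Q=[0,\tau]\times[x_0,x_1]$, and let $Q'$ be a compact subset of $[0,\tau)\times(x_0,x_1)$. Let $u$ be Lipschitz on $Q$, with $u_x(t,\cdot)$ Lipschitz uniformly in $t$. Suppose that, for a constant $M$ and a measurable function $\alpha$,
\[
|u|\leq M,\qquad 1/M\leq\alpha\leq M,\qquad |u_t+\alpha u_{xx}|\leq M(1+|u_x|)\qquad\text{a.e.\ on }Q.
\]
Then $|u(t,x)-u(s,z)|\leq C(|x-z|^{1/2}+|t-s|^{1/4})$ on $Q'$, where $C$ depends only on $M$, $Q$ and $Q'$.
\end{Lem}

\begin{proof}
Choose a smooth $\eta:Q\to[0,1]$ which equals $1$ on $Q'$ and vanishes near the sides $t=\tau$, $x=x_0$ and $x=x_1$. Put $f:=\eta^2u$, extended by zero to all $x\in\R$, and $g:=f_t+\alpha f_{xx}$. The product rule gives $|g|\leq C(1+\eta|u_x|)$. Write $\|\cdot\|$ for the norm of $L^2(Q)$.

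Step 1: Bounds in $L^2$. Integration by parts gives
\[
\int_s^\tau\!\!\int f_tf_{xx}\ud x\ud t=\frac12\int f_x(s,x)^2\ud x,\qquad s\in[0,\tau].
\]
To justify this, mollify $f$ in $x$ and pass to the limit in $L^2$ on both sides. Multiplying the definition of $g$ by $f_{xx}$, we obtain
\[
\frac12\int f_x(s,x)^2\ud x+\int_s^\tau\!\!\int\alpha f_{xx}^2\ud x\ud t\leq\|g\|\,\|f_{xx}\|.
\]
The choice $s=0$ gives $\|f_{xx}\|\leq M\|g\|$, and hence
\begin{equation}\label{eq:energy}
\|f_{xx}\|+\|f_t\|+\sup_s\|f_x(s,\cdot)\|_{L^2(\R)}\leq C\|g\|\leq C(1+\|\eta u_x\|).
\end{equation}
Since $\eta^2u_x=f_x-2\eta\eta_xu$, another integration by parts yields
\[
\|\eta u_x\|^2=-\iint_Q\bigl(uf_{xx}+2\eta\eta_xuu_x\bigr)\leq C(1+\|\eta u_x\|).
\]
So $\|\eta u_x\|\leq C$, and all terms in \eqref{eq:energy} are bounded.

Step 2: Pointwise bounds. By the Cauchy-Schwarz inequality, $|f(t,x)-f(t,z)|\leq C|x-z|^{1/2}$. Comparing $f$ with its average over $[x,x+\delta]$, we get for $s<t$
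\[
|f(t,x)-f(s,x)|\leq C\delta^{1/2}+\frac1\delta\int_x^{x+\delta}\!\!\int_s^t|f_t|
\leq C\delta^{1/2}+C\Bigl(\frac{t-s}{\delta}\Bigr)^{1/2}.
\]
Take $\delta=(t-s)^{1/2}$.
\end{proof}

\begin{Teo}[Regularity]\label{thm:reg}
Suppose that $\mu_C$ and $\sigma_C$ are Lipschitz on $[0,T]$, as they are if continuously differentiable. Then $V\in C^{1,2}([0,T)\times\Dom)$, and $V$ solves \eqref{eq:hjb} in the classical sense.
\end{Teo}

\begin{proof}
Fix $y$ and put $v:=V(\cdot,\cdot,y)$. By Proposition~\ref{prop:ae} and \eqref{eq:reduced}, almost everywhere
\begin{equation}\label{eq:v}
v_t+F(t,x,v,v_x,v_{xx})=0,\qquad F(t,x,v,p,q):=\max_{\pi\in I}\bigl\{ax^2q+(bx+y)p+kv\bigr\}.
\end{equation}

Step 1: The time derivative. Let $Q=[0,\tau]\times[x_0,x_1]$ with $\tau<T$ and $x_0>0$. For $0<h<T-\tau$ put $v^+(t,x):=v(t+h,x)$ and $u^h:=(v^+-v)/h$. By Proposition~\ref{prop:ae}, the functions $u^h$ are uniformly bounded on $Q$. Subtracting the equations for $v^+$ and $v$ gives
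\begin{align*}
-hu^h_t={}&\bigl[F(t+h,x,v^+,v^+_x,v^+_{xx})-F(t,x,v,v_x,v^+_{xx})\bigr]\\
&+\bigl[F(t,x,v,v_x,v^+_{xx})-F(t,x,v,v_x,v_{xx})\bigr].
\end{align*}
The first bracket is at most $Ch(1+|u^h_x|)$ in absolute value, because $a,b,k$ are Lipschitz in $t$ and $v,v_x,v_{xx}$ are bounded on $[0,T]\times[x_0,x_1]$. The second equals $\alpha hu^h_{xx}$, where $\alpha$ is a difference quotient of $F$ in $q$ and so lies between $x_0^2\min a>0$ and $x_1^2\max a$. (Where $u^h_{xx}=0$, take $\alpha=x_0^2\min a$.)

Thus Lemma~\ref{lem:energy} applies to $u^h$ with $M$ independent of $h$. By the Arzel\`a-Ascoli theorem, along some sequence $h\downarrow0$ the $u^h$ converge locally uniformly on $[0,T)\times(0,\infty)$. The limit is continuous and is the weak time derivative of the continuous function $v$. So $v_t$ exists classically and is continuous.

Step 2: The space derivatives. By Lemma~\ref{lem:curv}, the difference quotients of $v$ in $x$ converge locally uniformly in $(t,x)$, so $v_x$ is continuous. Since $a>0$, we can solve \eqref{eq:v} for the second derivative:
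\begin{equation}\label{eq:solve}
v_{xx}=-\max_{\pi\in I}\frac{v_t+(bx+y)v_x+kv}{ax^2}\qquad\text{almost everywhere.}
\end{equation}
The right-hand side is continuous. Hence $v_{xx}$ exists classically and is continuous, and \eqref{eq:v} holds everywhere. By \eqref{eq:hom}, the case $y=1$ gives $V\in C^{1,2}([0,T)\times\Dom)$.
\end{proof}

\subsection{Viscosity characterization of the value function}

In this subsection $\mu_C$ and $\sigma_C$ are only continuous. An upper semicontinuous function $u$ on $[0,T]\times\Dom$ is a \emph{viscosity subsolution} of \eqref{eq:hjb} if $\G[\phi]\geq0$ at every local maximum point of $u-\phi$ relative to $[0,T)\times\Dom$, for every $\phi\in C^{1,2}([0,T)\times\Dom)$. \emph{Supersolutions} are lower semicontinuous and satisfy $\G[\phi]\leq0$ at local minimum points. A \emph{viscosity solution} is both. As in \cite{BCMS}, the equation is imposed at $t=0$ too.

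\begin{Lem}[Smooth approximate solutions]\label{lem:approx}
There are functions $V^n\in C([0,T]\times\Dom)\cap C^{1,2}([0,T)\times\Dom)$ such that, for every compact $B\subset\Dom$, we have $V^n\to V$ uniformly on $[0,T]\times B$ and $\G[V^n]\to0$ uniformly on $[0,T)\times B$.
\end{Lem}

\begin{proof}
Approximate $\mu_C$ and $\sigma_C$ uniformly by Lipschitz functions $\mu_C^n$ and $\sigma_C^n>0$. Let $c^n$, $A^n$ and $V^n$ be the corresponding endowment, wealth and value function. Let $\Lambda_n$ be the supremum of $|\log(c^n_s/c_s)|$ over all starting times $t$ and all $s\geq t$. It does not depend on $\pi$ or $\xi$. By Doob's inequality, $\Lambda_n\to0$ in probability and $e^{\Lambda_n}$ is bounded in every $L^p$, $p<\infty$. By \eqref{eq:explicit} we have $|\log(A^n_T/A_T)|\leq\Lambda_n$, so
\[
|V^n-V|\leq\sup_{\pi\in\Pi}\|U(A_T)\|_{L^2(\P)}\,\bigl\|e^{|\gamma|\Lambda_n}-1\bigr\|_{L^2(\P)}\longrightarrow0
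\]
uniformly on $[0,T]\times B$. By Theorem~\ref{thm:reg}, $V^n$ is a classical solution of its own HJB equation. Its first and second space derivatives are bounded on $[0,T)\times B$ uniformly in $n$, by Lemma~\ref{lem:curv} and \eqref{eq:euler}. Since the coefficients converge uniformly, $\G[V^n]\to0$ uniformly there.
\end{proof}

\begin{Teo}[Comparison principle]\label{thm:comp}
The function $V$ is a viscosity solution of \eqref{eq:hjb}. Let $u$ be a viscosity subsolution and $w$ a viscosity supersolution, both of polynomial growth, with $u(T,x,y)\leq U(x)\leq w(T,x,y)$. Then $u\leq V\leq w$ on $[0,T]\times\Dom$.
\end{Teo}

\begin{proof}
Step 1: The viscosity property. Let $V-\phi$ have a local maximum at $z_0\in[0,T)\times\Dom$. Adding $|z-z_0|^4$ to $\phi$ makes it strict. Then $V^n-\phi$ has local maxima at points $z_n\to z_0$. At $z_n$ its space gradient vanishes, and its space Hessian and time derivative are nonpositive. So $\G[\phi](z_n)\geq\G[V^n](z_n)\to0$, whence $\G[\phi](z_0)\geq0$. Minima are treated in the same way.

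Step 2: A barrier. Choose $m\geq2$ with $|u|+|w|+|V|\leq CP_{m-1}$. Since $yx^{m-1}\leq x^m+y^m$, there is $\lambda\geq0$ with $\L^\pi P_m\leq\lambda P_m$ for all $\pi\in I$. Then $\psi:=e^{(\lambda+1)(T-t)}P_m$ satisfies $\G[\psi]\leq-\psi\leq-1$.

Step 3: Comparison. Let $\delta>0$, and suppose that $u-V-\delta\psi$ is positive somewhere. This function is negative at $t=T$. By the choice of $m$, it is also negative whenever $(x,y)$ lies outside the interior of some compact $B\subset\Dom$. So for large $n$, the maximum of $u-V^n-\delta\psi$ over $[0,T]\times B$ is attained at a point $z_n\in[0,T)\times\operatorname{int}B$. Use $V^n+\delta\psi$ as a test function. As $\G$ is sublinear,
\[
0\leq\G[V^n+\delta\psi](z_n)\leq\G[V^n](z_n)-\delta\longrightarrow-\delta,
\]
a contradiction. Likewise, if $w-V+\delta\psi$ is negative somewhere, minimum points $z_n$ of $w-V^n+\delta\psi$ give the contradiction
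\[
0\geq\G[V^n-\delta\psi](z_n)\geq\G[V^n](z_n)+\delta\longrightarrow\delta.
\]
Hence $u-\delta\psi\leq V\leq w+\delta\psi$, and we let $\delta\downarrow0$.
\end{proof}

Any function between the two bounds in \eqref{eq:bounds} has polynomial growth and equals $U$ at time $T$. With Lemma~\ref{lem:bounds} we thus obtain the comparison principle and the characterization of \cite{BCMS}.

\begin{Cor}[Viscosity characterization]
If a viscosity subsolution $u$ and a viscosity supersolution $w$ lie between the bounds in \eqref{eq:bounds}, then $u\leq w$. The value function is the only viscosity solution of \eqref{eq:hjb} between these bounds.
\end{Cor}

\section{The optimal strategy and its large wealth limit}\label{sec:opt}

The main result is now proved. This section shows that its applications in \cite{BCMS} can be reached with equally modest tools.

\subsection{Existence and feedback form}

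\begin{Prop}[Existence]\label{prop:exist}
For every $(t,x,y)\in[0,T)\times\Dom$ there is an optimal strategy.
\end{Prop}

\begin{proof}
By Remark~\ref{rem:linear} and \eqref{eq:moments}, the admissible amounts $S$ form a bounded closed convex subset of a Hilbert space, which is weakly compact. On this set $S\mapsto\E[U(A_T)]$ is concave. It is continuous because $U(A_T)$ is bounded in $L^2$. So it is weakly upper semicontinuous and attains its maximum.
\end{proof}

The feedback formula divides by $V_{xx}$, so we check that this derivative does not vanish.

\begin{Lem}[Risk aversion]\label{lem:R}
Let $t<T$ and suppose that $V_{xx}(t,x,y)$ exists. Then at this point $V_x>0$, and $R:=-xV_{xx}/V_x$ satisfies $0<R<1-\gamma$.
\end{Lem}

\begin{proof}
If $\pi$ is optimal at $(t,x,y)$, then $J^\pi(t,\cdot,y)$ touches $V(t,\cdot,y)$ from below at $x$. So $V_x=J^\pi_x>0$. Moreover $-xV_{xx}\leq-xJ^\pi_{xx}<(1-\gamma)J^\pi_x$ by \eqref{eq:J} and $xZ_T<A_T$. Thus $R<1-\gamma$.

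For $0<h<x/2$ let $A^\pm$ be optimal terminal wealths from $x\pm h$, and put $\Sigma:=A^++A^-$. Then $\Sigma/2$ is attainable from $x$, and $-U''\geq(1-\gamma)\Sigma^{\gamma-2}$ between $A^-$ and $A^+$. Hence
\begin{align*}
2V(t,x,y)-V(t,x+h,y)-V(t,x-h,y)&\geq\frac{1-\gamma}{4}\E\bigl[(A^+-A^-)^2\Sigma^{\gamma-2}\bigr]\\
&\geq\frac{(1-\gamma)h^2}{\E[H_T^2\Sigma^{2-\gamma}]}.
\end{align*}
The last step is the Cauchy-Schwarz inequality, since $\E[H_T(A^+-A^-)]=2h$ by \eqref{eq:budget}. The denominator is bounded in $h$ by \eqref{eq:moments}, so $V_{xx}<0$.
\end{proof}

At such points $\pi\mapsto\L^\pi V$ is a strictly concave parabola. Its unique maximizer $\hat\pi(t,x,y)$ in $I$ is the projection onto $I$ of
\begin{equation}\label{eq:feedback}
-\frac{\theta V_x+\rho\sigma_CyV_{xy}}{\sigma xV_{xx}}
=\pi_M+\frac{\theta-(1-\gamma)\rho\sigma_C(t)}{\sigma}\Bigl(\frac1R-\frac1{1-\gamma}\Bigr),
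\end{equation}
where the equality follows from \eqref{eq:euler}.

\begin{Teo}[Feedback form]
Suppose that $V\in C^{1,2}((0,T)\times\Dom)$, which holds if $\mu_C$ and $\sigma_C$ are Lipschitz. Then $\pi\in\Pi$ is optimal at $(t,\xi)\in[0,T)\times\Dom$ if and only if $\pi_s=\hat\pi(s,X^{\pi,t,\xi}_s)$ almost everywhere on $(t,T)\times\Omega$.
\end{Teo}

\begin{proof}
By Proposition~\ref{prop:ae} and continuity, $\G[V]=0$ on $(0,T)\times\Dom$. Apply It\^o's formula to $V(s,X_s)$ on $[t+\varepsilon,T-\varepsilon]$, localize, and take expectations. Removing the localization and letting $\varepsilon\downarrow0$ gives
\[
V(t,\xi)-J^\pi(t,\xi)=\E\int_t^T\Bigl(\max_{\nu\in I}\L^\nu V-\L^{\pi_s}V\Bigr)(s,X_s)\ud s.
\]
Here we use dominated convergence on the left, by \eqref{eq:moments}, and monotone convergence on the right. The integrand is nonnegative, and it vanishes exactly when $\pi_s=\hat\pi(s,X_s)$.
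\end{proof}

\begin{oss}
Let $\mu_C$ and $\sigma_C$ be Lipschitz and let $\pi_M$ be an interior point of $I$. By Lemma~\ref{lem:R} and \eqref{eq:feedback}, $\hat\pi-\pi_M$ has the sign of $\theta-(1-\gamma)\rho\sigma_C(t)$ throughout $[0,T)\times\Dom$. For constant $\sigma_C$, this is the rule conjectured at the end of the numerical section of \cite{BCMS}. Its analogue for $\rho=1$ without constraints appears in \cite{DK}.
\end{oss}

\subsection{Asymptotic behavior}

By homogeneity, letting $x/y\to\infty$ amounts to letting $y\downarrow0$ with $x$ fixed.

\begin{Teo}[Large wealth limit]
Suppose that $\mu_C$ and $\sigma_C$ are Lipschitz, and put $V^M(t,x):=U(x)e^{\gamma K(T-t)}$. As $y\downarrow0$, we have $(V,V_x,V_{xx})\to(V^M,V^M_x,V^M_{xx})$ locally uniformly on $[0,T)\times(0,\infty)$. Consequently $\hat\pi(t,x,y)\to\pi_M$ as $x/y\to\infty$, for every $t<T$.
\end{Teo}

\begin{proof}
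Let $v=V(\cdot,\cdot,y)$ with $y\leq1$. By Lemmas~\ref{lem:curv} and~\ref{lem:bounds} and by \eqref{eq:v}, the functions $v,v_x,v_{xx},v_t$ are bounded on $[0,T)\times[x_0,x_1]$ uniformly in $y$. So the constant $M$ in the proof of Theorem~\ref{thm:reg} can be chosen independently of $y$, and the functions $v_t$ are locally equicontinuous. The functions $v_x$ are locally equicontinuous in $x$. Since $v\to V^M$ locally uniformly by \eqref{eq:bounds}, it follows that $v_t\to V^M_t$ and $v_x\to V^M_x$ locally uniformly. By \eqref{eq:solve}, $v_{xx}$ converges locally uniformly too, necessarily to $V^M_{xx}$. Hence $R$, which depends only on $t$ and $x/y$, tends to $1-\gamma$. Now use \eqref{eq:feedback} and $\pi_M\in I$.
\end{proof}

\section{Conclusion}\label{sec:concl}

For power utility, a compact constraint interval and Lipschitz endowment coefficients, smoothness of the value function rests on two features of the model. Linear dynamics bound its curvature from both sides. Homogeneity and imperfect correlation leave a nondegenerate equation in one space variable, for which an energy estimate is enough. Once smoothness is known, the viscosity characterization for continuous coefficients needs only approximation and a barrier.

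\end{document}
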